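\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{A short convergence proof for noise-contrastive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-contrastive estimation fits an \emph{unnormalised} model by a logistic
regression that separates the data from simulated reference points.
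\citet{BC} proved that, for fixed data, the resulting estimator converges
almost surely to the maximum likelihood estimator as the number of reference
points grows. We give a simpler proof under the same assumptions. Its main step
is a one-line convexity inequality, which shows that the logistic
log-likelihood, once maximised over its intercept, is an importance sampling
log-likelihood up to an explicit error. The intercept then plays no further
part in the argument, and the only limit theorem needed is the ordinary strong
law of large numbers. The same inequality gives convergence of the
semi-parametric estimator for non-IID data.
\end{abstract}

The likelihood of an unnormalised model contains an integral that usually
cannot be computed. Noise-contrastive estimation \citep{GH} avoids the integral
by training a logistic classifier to distinguish $n$ observations from $m$
reference points, with the intercept of the classifier standing in for the
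normalisation constant. \citet{BC} explained the method through the
\emph{Poisson transform}, a point process likelihood that yields the same
estimates as the original likelihood. That equivalence is a one-line
computation. The main theorem built on it (Theorem~8 in the arXiv version, whose
numbering we follow) says that the classifier recovers the maximum likelihood
estimator (MLE) as $m\to\infty$. This is the theorem we prove here.

Much of the difficulty comes from the intercept. It ranges over the whole real
line, and the logistic likelihood does not approach the Poisson transform
uniformly over that range. Existing proofs therefore confine the intercept to a
bounded set, by a lemma or by assumption, and then work in the enlarged
parameter space. We maximise over the intercept first, for finite $m$, and take
limits afterwards.

In Section~\ref{sec:profile} we bound the resulting profile likelihood from both
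sides. In Section~\ref{sec:conv} we deduce the convergence theorem and extend it
to Markov chains. The whole proof of the main theorem consists of identity
\eqref{eq:identity} and the proofs of Theorem~\ref{thm:profile},
Theorem~\ref{thm:main} and Lemma~\ref{lem:lln}.

\section{Relationship to prior work}

The proof of \citet{BC} first constructs a bounded interval $I$ that contains
the optimal intercepts. It then shows uniform convergence to the Poisson
transform on $\Theta\times I$ by bounding three error terms, one of them through
a Glivenko--Cantelli theorem, and concludes with a consistency theorem for
M-estimators on $\Theta\times I$. \citet[Theorem~1]{RDC} give another proof of
consistency, modelled on the hypoconvergence argument of \citet{Geyer}. They
require much less regularity of the model, but they assume that the estimator,
intercept included, stays in a compact set. For linear predictors, limits of
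logistic regression with many negative examples were obtained by \citet{Owen}
and \citet{WS}, and \citet{FH} relate an infinitely weighted logistic regression
to the numerical Poisson likelihood.

Our intermediate object is the Monte Carlo likelihood of \citet{Geyer}, with the
data added to the importance sample. For a single observation it is, up to a
constant, the ranking objective studied by \citet{MC}, which \citet{Olmin}
interpret through conditional importance sampling.

The tools are classical. Maximising out an intercept is the idea behind the
multinomial-Poisson transform \citep{Baker} and the Poisson transform itself.
Inequality \eqref{eq:key} is a weakened form of the entropy bound on
$\log(1+x)$ used in variational inference \citep{JGJS}, and our error term is
the one familiar from the Poisson approximation of \citet{LeCam}. The covering
argument in Lemma~\ref{lem:lln} and the last step of Theorem~\ref{thm:main} are
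standard \citep[see][Chapters~5 and~19]{vdV}, and we write them out in full. Our
contribution is Theorem~\ref{thm:profile}, which we have not seen stated
elsewhere, and its use to remove the intercept from the convergence proof.

\section{The profile logistic likelihood}\label{sec:profile}

The results of this section are deterministic: they hold for any positions of
the data and of the reference points.

\subsection{Background on the Poisson transform and the logistic likelihood}

Let $\Theta\subset\R^d$. For $\theta\in\Theta$, consider a density on $\Omega$
proportional to $e^{f_\theta}$, where $f_\theta$ is real-valued. The
log-likelihood of fixed data $y_1,\dots,y_n$ is
\[
\cL(\theta)=\sum_{i=1}^n f_\theta(y_i)-n\log Z(\theta),
\qquad Z(\theta)=\int_\Omega e^{f_\theta(y)}\,dy ,
\]
and its Poisson transform is
\[
\cM(\theta,\nu)=\sum_{i=1}^n\{f_\theta(y_i)+\nu\}-ne^{\nu}Z(\theta),
\qquad \nu\in\R .
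\]
With $s=\nu+\log Z(\theta)$ this reads $\cM=\cL+n(s-e^s)$, which is largest at
$s=0$. Hence $\max_\nu\cM(\theta,\nu)=\cL(\theta)-n$, and the two functions give
the same estimates of $\theta$ \citep[Theorem~1]{BC}. We shall make a similar
substitution in the logistic likelihood.

Let $r_1,r_2,\dots$ be IID reference points, drawn from a probability density
$q>0$ on $\Omega$. Noise-contrastive estimation maximises
\begin{equation}\label{eq:R}
\cR^m(\theta,\nu)
=\sum_{i=1}^n\log\frac{ne^{f_\theta(y_i)+\nu}}{ne^{f_\theta(y_i)+\nu}+mq(y_i)}
+\sum_{j=1}^m\log\frac{mq(r_j)}{ne^{f_\theta(r_j)+\nu}+mq(r_j)} .
\end{equation}
Pool the two samples as $(u_1,\dots,u_{n+m})=(y_1,\dots,y_n,r_1,\dots,r_m)$.
Sums over $k$ will always run over this pooled list. Define the importance
weights and the odds by
\[
w_\theta(u)=\frac{e^{f_\theta(u)}}{q(u)},
\qquad x_k=\frac nm\,e^{\nu}w_\theta(u_k).
\]
The fractions in \eqref{eq:R} are $x_k/(1+x_k)$ for a datapoint and $1/(1+x_k)$
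for a reference point. Therefore
\begin{equation}\label{eq:identity}
\cR^m(\theta,\nu)+c_m=\sum_{i=1}^n\{f_\theta(y_i)+\nu\}-\sum_k\log(1+x_k),
\end{equation}
where $c_m=n\log(m/n)+\sum_{i=1}^n\log q(y_i)$ does not depend on
$(\theta,\nu)$.

\subsection{The profile likelihood as an importance sampling likelihood}

We compare the profile logistic log-likelihood, shifted by a constant,
\[
\cP_m(\theta)=\sup_{\nu\in\R}\cR^m(\theta,\nu)+c_m+n ,
\]
with the following importance sampling approximation of $\cL$:
\[
\cL_m(\theta)=\sum_{i=1}^n f_\theta(y_i)-n\log Z_m(\theta),
\qquad Z_m(\theta)=\frac1m\sum_k w_\theta(u_k).
\]

\begin{thm}\label{thm:profile}
Fix $\theta$, and let $p_k=nw_\theta(u_k)/\{mZ_m(\theta)\}$ be the weights
rescaled so that $\sum_kp_k=n$. If $p_k\le1$ for all $k$, then
\[
0\le\cP_m(\theta)-\cL_m(\theta)\le\sum_kp_k^2 .
\]
\end{thm}

\begin{proof}
Put $s=\nu+\log Z_m(\theta)$. Then $x_k=p_ke^s$, and \eqref{eq:identity} gives
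\[
\cP_m(\theta)-\cL_m(\theta)
=\sup_{s\in\R}\Big\{n+ns-\sum_k\log(1+p_ke^s)\Big\}.
\]
For the lower bound, take $s=0$ and use $\log(1+p_k)\le p_k$. For the upper
bound, let $p\in[0,1]$. Since $1\ge(1-p)e^p$ and the exponential is convex,
\begin{equation}\label{eq:key}
1+pe^s\;\ge\;(1-p)e^p+pe^s\;\ge\;e^{(1-p)p+ps}.
\end{equation}
Taking logarithms and summing over $p=p_k$ gives
$\sum_k\log(1+p_ke^s)\ge n-\sum_kp_k^2+ns$ for every $s\in\R$.
\end{proof}

The terms in $s$ cancel exactly because the $p_k$ sum to $n$. This is why no
bound on the intercept is needed. The error $\sum_kp_k^2$ equals $n^2$ divided
by the usual effective sample size of the pooled weights.

\section{Convergence to the maximum likelihood estimator}\label{sec:conv}

After Theorem~\ref{thm:profile}, the only random quantity left to control is the
average $Z_m(\theta)$. We treat IID data first, and then Markov chains.

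\subsection{Convergence in the IID case}

The following is Theorem~8 of \citet{BC}.

\begin{thm}\label{thm:main}
Suppose that:
\begin{enumerate}
\item[(i)] $\Theta$ is bounded;
\item[(ii)] there is a constant $C$ with $|f_\theta(y)-\log q(y)|\le C$ for all
$y\in\Omega$, $\theta\in\Theta$;
\item[(iii)] there is a function $\kappa\ge0$ with $\E_q[\kappa]<\infty$ and
$|f_\theta(y)-f_{\theta'}(y)|\le\kappa(y)\|\theta-\theta'\|$ for all
$y\in\Omega$, $\theta,\theta'\in\Theta$;
\item[(iv)] some $\hat\theta\in\Theta$ satisfies
$\cL(\hat\theta)>\sup_{\|\theta-\hat\theta\|\ge\epsilon}\cL(\theta)$ for every
$\epsilon>0$.
\end{enumerate}
Keep the data fixed, and let $(\tilde\theta_m,\tilde\nu_m)$ maximise $\cR^m$
over $\Theta\times\R$. Then $\tilde\theta_m\to\hat\theta$ almost surely as
$m\to\infty$.
\end{thm}

\begin{proof}
By (ii), $e^{-C}\le w_\theta\le e^C$. So $Z_m(\theta)$ and
$Z(\theta)=\E_q[w_\theta]$ are both at least $e^{-C}$, which gives
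\[
p_k\le ne^{2C}/m,\qquad |\log Z_m-\log Z|\le e^C|Z_m-Z| .
\]
For $m\ge ne^{2C}$, Theorem~\ref{thm:profile} thus applies at every $\theta$.
Since $\sum_kp_k^2\le n\max_kp_k$,
\begin{equation}\label{eq:Delta}
\Delta_m:=\sup_{\Theta}|\cP_m-\cL|
\;\le\;\frac{n^2e^{2C}}{m}+ne^C\sup_{\Theta}|Z_m-Z| .
\end{equation}
The last supremum tends to zero almost surely, by the strong law applied on a
finite grid (Lemma~\ref{lem:lln} in Appendix~\ref{app:lln}). As
$\tilde\theta_m$ maximises $\cP_m$,
\[
\cL(\tilde\theta_m)\ge\cP_m(\tilde\theta_m)-\Delta_m
\ge\cP_m(\hat\theta)-\Delta_m\ge\cL(\hat\theta)-2\Delta_m .
\]
On the event $\Delta_m\to0$, assumption (iv) then forces
$\|\tilde\theta_m-\hat\theta\|<\epsilon$ for each $\epsilon>0$ and all large
$m$.
\end{proof}

\begin{rem}
Like the original, the statement presupposes that a maximiser exists. This can
be avoided. Suppose only that
$\cR^m(\tilde\theta_m,\tilde\nu_m)\ge\sup\cR^m-\eta_m$ with
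$0<\eta_m\to0$; such points always exist because $\cR^m\le0$. Then
$\cL(\tilde\theta_m)\ge\cL(\hat\theta)-2\Delta_m-\eta_m$, and the conclusion is
unchanged.
\end{rem}

The original argument also yields the convergence of $\cR^m+c_m$ to $\cM$, and
that of $\tilde\nu_m$. Neither was used above, and we recover both in
Appendix~\ref{app:further}.

\subsection{Convergence in the non-IID case}

Consider a fixed path $y_0,\dots,y_n$ of a Markov chain whose transition density
is proportional to $e^{f_\theta(y\mid y_{t-1})}$. The log-likelihood is now
\[
\cL(\theta)=\sum_{t=1}^n
\big\{f_\theta(y_t\mid y_{t-1})-\log Z^{(t)}(\theta)\big\},
\qquad Z^{(t)}(\theta)=\int_\Omega e^{f_\theta(y\mid y_{t-1})}\,dy .
\]
For each $t$, take the first $K$ terms of an IID sequence with density
$q(\cdot\mid y_{t-1})$. Let $\cR^K_t(\theta,\nu)$ be the function \eqref{eq:R}
for the single datapoint $y_t$ and these $K$ reference points, formed with
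$f_\theta(\cdot\mid y_{t-1})$ and $q(\cdot\mid y_{t-1})$. The semi-parametric
logistic regression proposed by \citet{BC}, taken without a penalty, maximises
\[
\cR^K(\theta,\chi)=\sum_{t=1}^n\cR^K_t\big(\theta,\chi(y_{t-1})\big)
\]
over $\theta\in\Theta$ and over $\chi$ in a class $\cF$ of real functions on
$\Omega$. Because Theorem~\ref{thm:profile} covers all intercepts at once, $\cF$
may be arbitrarily large.

\begin{cor}\label{cor:markov}
Suppose that (i) and (iv) hold, and that (ii) and (iii) hold for each
transition. Suppose also that some $\hat\chi\in\cF$ satisfies
$\hat\chi(y_{t-1})=-\log Z^{(t)}(\hat\theta)$ for $t=1,\dots,n$. If
$(\tilde\theta_K,\tilde\chi_K)$ maximises $\cR^K$ over $\Theta\times\cF$, then
$\tilde\theta_K\to\hat\theta$ almost surely as $K\to\infty$.
\end{cor}

\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

\section{Discussion}

Maximising the Poisson transform over its intercept returns the likelihood
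exactly. Theorem~\ref{thm:profile} is the finite-sample counterpart: maximising
the logistic likelihood over its intercept returns an importance sampling
likelihood, up to an error of at most $\sum_kp_k^2$.

This one inequality replaces three parts of the original proof: the construction
of an interval for the intercept, the separate uniform expansions of the data
terms and the reference terms, and the transfer of assumptions (iii) and (iv)
from $\theta$ to $(\theta,\nu)$. What remains is the law of large numbers that
importance sampling would need in any case. The proof also provides the explicit
bound \eqref{eq:Delta}, which separates the deterministic cost of using a
classifier from the Monte Carlo error. Independence of the reference points
enters only through the strong law, so the argument applies unchanged to any
sequence, such as the output of an ergodic sampler, that obeys this law for
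$q$-integrable functions.

\appendix

\section{Uniform convergence of the importance sampling estimate}
\label{app:lln}

\begin{lem}\label{lem:lln}
Under assumptions (i)--(iii), $\sup_\Theta|Z_m-Z|\to0$ almost surely.
\end{lem}

\begin{proof}
The exponential is $e^C$-Lipschitz on $[-C,C]$, so (ii) and (iii) give
\begin{equation}\label{eq:lip}
|w_\theta-w_{\theta'}|\le e^C\kappa\,\|\theta-\theta'\| .
\end{equation}
Fix $\delta>0$. By (i) there is a finite set $T\subset\Theta$ such that every
point of $\Theta$ is within $\delta$ of a point of $T$. The data contribute
between $0$ and $ne^C/m$ to $Z_m$. Comparing each $\theta$ with its nearest
point in $T$, we get
\[
\sup_\Theta|Z_m-Z|\le\max_T|Z_m-Z|+\frac{ne^C}{m}
+\delta e^C\Big\{\frac1m\sum_{j=1}^m\kappa(r_j)+\E_q[\kappa]\Big\}.
\]
By the strong law, applied to $\kappa$ and to the finitely many $w_\theta$ with
$\theta\in T$, the right-hand side tends almost surely to
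$2\delta e^C\E_q[\kappa]$. Now take $\delta=1,\frac12,\frac13,\dots$
\end{proof}

\section{Further properties of the logistic likelihood}\label{app:further}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{The logistic likelihood converges to the Poisson transform}

The next statement contains Theorem~7 and Lemma~10 of \citet{BC}.

\begin{prop}\label{prop:poisson}
Fix $(\theta,\nu)$, and suppose that $f_\theta-\log q\le C$ on $\Omega$, where
$C$ may depend on $\theta$. Then $\cR^m(\theta,\nu)+c_m\to\cM(\theta,\nu)$
almost surely. Under (i)--(iii), the convergence is almost surely uniform on
$\Theta\times(-\infty,b]$ for every $b\in\R$.
\end{prop}

\begin{proof}
Since $\sum_kx_k=ne^\nu Z_m(\theta)$, identity \eqref{eq:identity} gives
\[
\cR^m(\theta,\nu)+c_m-\cM(\theta,\nu)
=ne^\nu\{Z(\theta)-Z_m(\theta)\}+\sum_k\{x_k-\log(1+x_k)\}.
\]
As $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$, the sum lies between $0$ and
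$(n+m)n^2e^{2\nu+2C}/(2m^2)$. The first term tends to zero by the strong law,
and under (i)--(iii) it does so uniformly on $\Theta\times(-\infty,b]$ by
Lemma~\ref{lem:lln}.
\end{proof}

\subsection{The intercept recovers the normalisation constant}

\begin{prop}
In the setting of Theorem~\ref{thm:main},
$\tilde\nu_m\to-\log Z(\hat\theta)$ almost surely.
\end{prop}

\begin{proof}
Take $m$ so large that $\rho_m=ne^{2C}/m<1$. Let
$s=\tilde\nu_m+\log Z_m(\tilde\theta_m)$, and evaluate the $p_k$ at
$\tilde\theta_m$. The derivative of \eqref{eq:identity} in $\nu$ vanishes at the
maximiser, so
\[
n=\sum_k\frac{p_ke^s}{1+p_ke^s}.
\]
Since $p_k\le\rho_m$, the right-hand side lies between $ne^s/(1+\rho_me^s)$ and
$ne^s$. Hence $1\le e^s\le1/(1-\rho_m)$, and $s\to0$. Finally, $Z$ is Lipschitz
by \eqref{eq:lip}, so Lemma~\ref{lem:lln} and Theorem~\ref{thm:main} give
$Z_m(\tilde\theta_m)\to Z(\hat\theta)$ almost surely.
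\end{proof}

\subsection{Convergence of the semi-parametric estimator
(Corollary~\ref{cor:markov})}\label{app:markov}

Let $a_K=\sum_{t=1}^n\{\log K+\log q(y_t\mid y_{t-1})+1\}$. The bound
\eqref{eq:Delta} and Lemma~\ref{lem:lln} do not use (iv), so they apply to each
transition, with one datapoint and $K$ reference points. Bounding each
$\cR^K_t$ by its supremum over the intercept and summing over $t$, we obtain,
almost surely,
\[
\cR^K(\theta,\chi)+a_K\le\cL(\theta)+o(1)
\qquad\text{uniformly in }(\theta,\chi)\in\Theta\times\cF .
\]
Proposition~\ref{prop:poisson}, applied to each transition at $\hat\theta$ and
$\nu=-\log Z^{(t)}(\hat\theta)$, gives
$\cR^K(\hat\theta,\hat\chi)+a_K\to\cL(\hat\theta)$ almost surely. Since
$\cR^K(\tilde\theta_K,\tilde\chi_K)\ge\cR^K(\hat\theta,\hat\chi)$, it follows
that $\cL(\tilde\theta_K)\ge\cL(\hat\theta)-o(1)$. Assumption (iv) then gives
$\tilde\theta_K\to\hat\theta$. \qed

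\end{document}
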